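\documentclass[11pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\risk}{risk}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\opt}{\textnormal{\textsc{opt}}}
\newcommand{\on}{\textnormal{\textsc{on}}}
\newcommand{\lrank}{\textnormal{\textsc{rankevict}}}
\newcommand{\lcomp}{\textnormal{\textsc{pairevict}}}

\title{Tight Bounds for Caching Random Requests\\ with Learned Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Guarantees for caching with machine learned advice are usually stated in terms of the oracle's error. When requests are random, even a perfectly trained oracle has large error. We study guarantees in terms of its \emph{excess} error over the best oracle that cannot see the future. The requests come from an arbitrary random process unknown to the algorithm, the oracle may revise its predictions after every request, and the benchmark is the expected cost $\on$ of the best online policy that knows the process.

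Suppose that the oracle ranks the pages by next arrival, and that its expected number of inversions, summed over time, exceeds the minimum possible by at most $\epsilon k\cdot\on$, where $k$ is the cache size. We prove that the optimal randomized competitive ratio against $\on$ is
$$\Theta\big(\min(\log\log k+\log(1+\epsilon),\ \log k)\big).$$
In particular, optimal rankings give exactly $\Theta(\log\log k)$. If the oracle instead compares pairs of pages, not necessarily transitively, and its excess is measured against the best such comparisons, then the term $\log\log k$ becomes $1$. In contrast, given the exact conditional distribution of each page's next arrival time, the optimal ratio in the worst case over processes is the harmonic number $H(k)$, the same as with no advice.
\end{abstract}

\section{Introduction}

An \emph{online caching} algorithm holds $k$ pages and serves a stream of page requests. It pays for each request to a page that it does not hold, and must then choose a page to evict. Against the offline optimum $\opt$, the best randomized competitive ratio is $H(k)=1+1/2+\dots+1/k$ \cite{Fiat1991,McGeoch1991}.

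Lykouris and Vassilvitskii \cite{LV2018} proposed to help the algorithm with an oracle that predicts next arrival times, and to express the competitive ratio through the oracle's $\ell_1$ error $\eta$. Rohatgi \cite{Rohatgi2020} improved their bound and proved the first lower bound. He also introduced an argument in two steps: charge cache misses to \emph{inversions} between the predicted and true orders of arrival, and then bound the number of inversions by $2\eta$. After further progress by Wei \cite{Wei2020}, the dependence on $\eta$ was settled by Skachkov, Ponomaryov, Dorn and Demin.

\begin{theorem}\cite{Skachkov2026}
For $\eta/\opt\ge1$, the optimal randomized competitive ratio for caching with next-arrival predictions is $\Theta(\min(1+\log(1+\eta/(k\cdot\opt)),\log k))$.
\end{theorem}

Behind this line of work is the hope that a well trained predictor yields a good cache. A bound in terms of $\eta$ establishes this only when the requests are close to being determined by the past. The error $\eta$ adds together the shortcomings of the predictor and the randomness of the input, and training can reduce only the former. Rohatgi's lower bound illustrates the point. Most of its requests are independent uniform draws, so every oracle without access to the future has large error on it.

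Learning theory handles this issue by subtracting the error of the best possible predictor. We do the same, and we correspondingly compare the algorithm with the expected cost $\on$ of the best online policy that knows the distribution of the input. The question is whether small \emph{excess} error implies cost close to $\on$. The answer depends on what the oracle is trained to predict, and it separates the two steps of Rohatgi's argument. Inversions still control the cost, but the $\ell_1$ error does not.

Throughout, the requests form an arbitrary random sequence over a finite set of pages. The sequence has finite expected length and is independent of the algorithm's coins. The oracle may revise its predictions after every request, and the algorithm sees only the requests and the predictions. A \emph{ranking oracle} orders all pages by predicted next arrival, as any model that gives each page a score does. Its excess error $\Delta$ is its expected number of inversions, summed over time, minus the same quantity for the best ranking oracle. Our main result is the following.

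\begin{theorem}\label{theorem:rank}
There is a randomized algorithm which, for every request process, every ranking oracle and every $\epsilon\ge0$ with $\Delta\le\epsilon k\cdot\on$, has expected cost at most
$$O\big(\min(\log\log k+\log(1+\epsilon),\ \log k)\big)\cdot\on+O(k\log k).$$
The algorithm knows neither the process nor $\epsilon$. For every $\epsilon\ge0$, including $\epsilon=0$, this competitive ratio is optimal up to a constant factor.
\end{theorem}

The bound does not depend on the number of pages, and it allows the unavoidable number of inversions to be arbitrarily large.

The term $\log\log k$ is the price of requiring the predictions to be transitive. A \emph{comparison oracle} predicts for each pair of pages which will arrive first, and its answers may contain cycles. We measure its excess error $\Delta$ against the best comparison oracle.

\begin{theorem}\label{theorem:comp}
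There is a randomized algorithm which, for every request process, every comparison oracle and every $\epsilon\ge0$ with $\Delta\le\epsilon k\cdot\on$, has expected cost at most
$$O\big(\min(1+\log(1+\epsilon),\ \log k)\big)\cdot\on+O(k\log k).$$
For every $\epsilon\ge0$, this competitive ratio is optimal up to a constant factor.
\end{theorem}

The case $\epsilon=0$ of Theorem~\ref{theorem:comp} follows from the work of Lund, Phillips and Reingold \cite{LPR1999}. Our contribution there is the dependence on the excess error.

Finally, an oracle that minimizes the expected $\ell_1$ error reports a conditional median of each next arrival time. More generally, any loss that treats each arrival time separately is minimized by a function of that time's conditional distribution. We show that even these entire distributions do not help in the worst case.

\begin{theorem}\label{theorem:times}
Suppose that after every request the algorithm is given, for each page, the exact conditional distribution of its next arrival time. Then the optimal randomized competitive ratio against $\on$, over all request processes, is $H(k)$.
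\end{theorem}

So three perfectly trained oracles, for arrival times, rankings and comparisons, give ratios $\Theta(\log k)$, $\Theta(\log\log k)$ and $\Theta(1)$. Objectives of all three kinds are used in learned caches \cite{LRB2020,Parrot2020,HALP2023}. We do not study how to train an oracle to have small excess error, and our lower bounds use specially built processes. In particular, those for Theorem~\ref{theorem:times} have waiting times at least exponential in $k$.

\subsection{Roadmap}

Section~\ref{section:prelim} defines the model, and Section~\ref{section:technique} explains the ideas and their sources. Section~\ref{section:rank} gives the algorithm for rankings. Section~\ref{section:comp} adapts it to comparisons and completes both upper bounds. Section~\ref{section:lbound} contains the lower bounds.

\section{Preliminaries}\label{section:prelim}

Logarithms are to base $2$, and we assume $k\ge4$. Asymptotic notation hides only absolute constants.

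\subsection{Caching with random requests}

A \emph{request process} is a random sequence $z_1,\dots,z_n$ of pages from a finite set, adapted to a filtration $(\F_t)$. Here $\F_t$ is the information available after request $t$, which may include features other than the requests. The length $n$ is a stopping time with $\E[n]<\infty$. A fixed length is a special case.

All algorithms start from the same full cache. They change it only upon a miss, by evicting one page and loading the requested one. We write $\cost_A$ for the expected number of misses of $A$. An \emph{online policy} is designed for a particular process, and its decision at time $t$ is $\F_t$-measurable. We let $\on$ be the infimum of the costs of online policies. Randomizing a policy cannot lower this infimum, and $\E[\opt]\le\on$.

An \emph{instance} is a process together with an oracle. An algorithm $A$ is \emph{$\alpha$-competitive} on a class of instances if there is a constant $c$ such that $\cost_A\le\alpha\cdot\on+c$ on every instance in the class. The coins of $A$ are independent of the instance.

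\subsection{Oracles and excess error}

For a page $p$, let $y_t(p)$ be the first time after $t$ at which $p$ is requested, or $n+1$ if there is none. Define
$$\pi_t(p,q)=\Pr[y_t(p)<y_t(q)\mid\F_t].$$
A \emph{tournament} $\prec$ chooses exactly one of $p\prec q$ and $q\prec p$ for every two distinct pages. We read $p\prec q$ as the prediction that $p$ arrives first. A \emph{ranking} is a transitive tournament. A pair $p\prec q$ is an \emph{inversion} at time $t$ if $y_t(q)<y_t(p)$, so the conditional expected number of inversions is
$$\risk_t(\prec)=\sum_{p\prec q}\pi_t(q,p).$$

\begin{definition}
A \emph{ranking oracle} outputs an $\F_t$-measurable ranking $\prec_t$ with each request $z_t$. Its excess error at time $t$ is $\Delta_t=\risk_t(\prec_t)-\min_\prec\risk_t(\prec)$, where the minimum is over rankings. Its total excess error is $\Delta=\E\sum_{t\le n}\Delta_t$. A \emph{comparison oracle} and its excess error are defined in the same way, with tournaments in place of rankings.
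\end{definition}

Reversing a pair $p\prec q$ lowers the risk by $\pi_t(q,p)-\pi_t(p,q)$. We will bound $\Delta_t$ from below by finding many pairs that can profitably be reversed together.

\subsection{Combining algorithms}

We use two known results. The first is that some algorithm without predictions has expected cost at most $H(k)\cdot\opt+O(k\log k)$ on every sequence \cite{McGeoch1991}. The second is the following; see \cite{Wei2020} for its use in caching with predictions.

\begin{theorem}\cite{BB2000}\label{theorem:combine}
Given $m\ge2$ online caching algorithms, there is a randomized online algorithm whose expected cost on every input is at most twice the smallest of their costs, plus $O(k\log m)$.
\end{theorem}

This applies to randomized algorithms and random inputs by conditioning, since the expectation of a minimum is at most the minimum of the expectations.

\section{Our techniques and related work}\label{section:technique}

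The benchmark $\on$ was studied by Karlin, Phillips and Raghavan \cite{KPR2000} for known Markov chains. They showed that several natural rules, such as evicting the page with the largest expected arrival time, are far from optimal. Lund, Phillips and Reingold \cite{LPR1999} obtained a constant ratio from the probabilities $\pi_t(p,q)$. Their algorithm samples from a \emph{dominating distribution}, under which the evicted page outlasts any fixed cache page with probability at least $1/2$. They also showed that conditional medians suffice when interarrival times are independent, and Theorem~\ref{theorem:times} shows that some such assumption is needed. Pabbaraju and Vakilian \cite{PV2025} improved both constants. These analyses of the dominating distribution tolerate a small uniform error in the pairwise probabilities. We assume only a bound on the total excess loss, so our oracle may be completely wrong at some times. Chawla and Christou \cite{CC2026} also combine random requests with predictions, but for weighted caching with independent requests, $\ell_1$ error and the offline benchmark.

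A ranking of minimum risk is a Kemeny ranking \cite{Kemeny1959} of the random order of arrivals. Its last page can be a poor choice for eviction, because another page may outlast it almost surely. However, moving a page $q$ to the end of the ranking cannot lower the risk. Hence, on average, at least half of the pages ranked after $q$ arrive no earlier than $q$. This local optimality is familiar from median orders of tournaments \cite{HT2000}. It says that if $q$ is the page that the best policy has evicted, then some suffix of the ranking is about as good as $q$. We do not know the length of that suffix, so we give the $i$-th page from the end weight $1/i$. Every scale then has constant weight, and the total is $H(k)$. Along an eviction chain \cite{LV2018,Rohatgi2020} the remaining weight halves at a constant rate, so it falls to a constant after $O(\log\log k)$ misses.

Harmonic weights on ranks were used for voting in \cite{Boutilier2015}. For caching, Skachkov et al.\ \cite{Skachkov2026} sample with weights $1/i^2$ and use the same halving argument along chains. To obtain the factor $k$ in the condition $\Delta\le\epsilon k\cdot\on$, we consult the oracle only at randomly shifted checkpoints about $k/2$ steps apart. While waiting for a checkpoint we evict uniformly from the whole cache, a device from \cite{Rohatgi2020}.

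The main new step is Lemma~\ref{lemma:rank}. Our cache may differ from the policy's in many pages, and the ranking may interleave these with any number of pages held by neither. A few of those pages could account for most of the pairs in a local optimality condition and make it useless. We trim the ranking at both ends, using a discrete form of Riesz's rising sun lemma, to find a segment in which this does not happen. Either the policy loses ground, or reordering the segment removes many inversions.

All three lower bounds hide an order in which candidates for eviction are requested, as in the classical bound \cite{Fiat1991}. The difficulty is that an optimal oracle knows this order and must not reveal it. For rankings, we separate $L$ classes of pages by large buffers, which make one fixed ranking optimal for all hidden orders. The buffers grow geometrically, which allows $L=\Theta(\log k/\log\log k)$ and gives a ratio of $\Omega(\log L)$. For arrival times, we iterate the cyclic shift behind nontransitive dice \cite{Usiskin1964}, which lets one page almost always precede another although their arrival times have the same distribution.

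\section{Ranking-based algorithm}\label{section:rank}

The algorithm $\lrank$ has a parameter $\gamma\le2^{-9}$, which is a power of $1/2$. We remove the parameter at the end of Section~\ref{section:comp}.

\paragraph{Algorithm description} Let $\kappa=\lfloor k/2\rfloor$ and draw $\theta$ uniformly from $\{1,\dots,\kappa\}$. The times $\theta,\theta+\kappa,\theta+2\kappa,\dots$ are \emph{checkpoints}. The requests up to the first checkpoint are served arbitrarily. The others are divided into \emph{epochs}, each of which starts just after a checkpoint.

Suppose that an epoch starts after time $t$ with cache $C$. List the pages of $C$ from latest to earliest according to $\prec_t$, and give the $i$-th page weight $1/i$. A page of $C$ is \emph{available} until it is first requested or evicted in the epoch. The epoch has two parts.
\begin{enumerate}
\item In the \emph{weighted part}, each miss evicts an available page with probability proportional to its weight. This part ends with the first request after which the total available weight is less than $\gamma$.
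\item In the \emph{uniform part}, each miss evicts a uniformly random page of the cache. This part lasts until the next checkpoint, and is empty if the weighted part ended at a checkpoint.
\end{enumerate}

\paragraph{Algorithm analysis} The first request in an epoch to a page outside $C$ is a miss, and starts an \emph{eviction chain}. Every other miss is on a page evicted earlier in the epoch, and joins the chain of the miss that most recently evicted that page. Let $X$ be the number of chains in all epochs. The next two lemmas do not depend on the particular weights, and we reuse them in Section~\ref{section:comp}.

\begin{lemma}\label{lemma:chain}
If the total weight at the start of every epoch lies in $[\gamma,W]$, then the expected cost is at most $(4+2\log(W/\gamma))\,\E[X]+k$.
\end{lemma}

\begin{proof}
Fix all requests and predictions, and condition on the execution up to the start of a chain. Consider a miss of this chain in the weighted part, and order the available pages by next arrival, breaking ties among pages that never return arbitrarily. Call the miss \emph{halving} if the pages after the evicted page in this order carry at most half of the available weight. The choices that make the miss halving carry at least half of that weight. So each miss is halving with conditional probability at least $1/2$.

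By the chain's next miss, the evicted page and all pages before it are unavailable. Pages never become available again within an epoch. Thus the available weight just before the chain's $r$-th halving miss is at most $W/2^{r-1}$. It is also at least $\gamma$, so $r\le1+\log(W/\gamma)$. The chain therefore has at most $2+2\log(W/\gamma)$ misses in the weighted part, in expectation.

The uniform part has fewer than $k/2$ requests. Each miss there ends its chain with probability at least $1/2$, which adds at most $2$ to the expected length. Finally, at most $k$ requests precede the first epoch.
\end{proof}

To bound $X$, fix an online policy $R$. Let $C_s$ and $S_s$ be the caches of the algorithm and of $R$ after request $s$. Define the \emph{credit} earned at time $s$ to be
$$g_s=2\cdot\mathbf{1}[R\text{ misses at }s]+|C_s\cap S_s|-|C_{s-1}\cap S_{s-1}|.$$
Then
\begin{equation}\label{eq:credit}
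g_s\ge\mathbf{1}[R\text{ misses at }s]+\mathbf{1}[\text{the algorithm evicts a page outside }S_{s-1}\text{ at }s].
\end{equation}
Indeed, if both hit, then both sides are zero. Otherwise $z_s$ joins the intersection, an eviction by $R$ removes at most one page from it, and an eviction by the algorithm removes a page only if that page is in $S_{s-1}$.

The credit $G$ of an epoch is the sum of $g_s$ over its requests. If the input ends before the available weight falls below $\gamma$, we call the epoch \emph{unfinished} and add $k$ to its credit. Only the last epoch can be unfinished. The credits $g_s$ are nonnegative and $C_0=S_0$, so telescoping gives
\begin{equation}\label{eq:totalcredit}
\E\sum_{\text{epochs}}G\le2\cost_R+k.
\end{equation}
Also, each time is a checkpoint with probability $1/\kappa\le3/k$, independently of the instance. Writing $t$ for the checkpoint that precedes an epoch,
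\begin{equation}\label{eq:totalexcess}
\E\sum_{\text{epochs}}\Delta_t\le3\Delta/k.
\end{equation}

Now fix an epoch that starts after time $t$. Write $C=C_t$, $S=S_t$ and $d=|C\setminus S|=|S\setminus C|$. Let $d'$ be the corresponding distance between the two caches at the end of the epoch, and let $x$ be the number of chains in the epoch. A page \emph{survives} if it is not requested in the weighted part.

\begin{lemma}\label{lemma:epoch}
The following hold in every execution.
\begin{enumerate}[label=(\alph*)]
\item At most $G$ pages outside $S$ are requested, or evicted by the algorithm, during the epoch.
\item $x\le d+G$ and $x\le d'+G$.
\item At most $x$ surviving pages of $C$ are unavailable at the end of the weighted part.
\item If every page of $Y\subseteq C$ has weight at least $1/r$, then $|Y\setminus S|\le\gamma r+G$, and at most $\gamma r+d+G$ pages of $Y$ survive.
\end{enumerate}
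\end{lemma}

\begin{proof}
(a) When a page outside $S$ is first requested or evicted in the epoch, it is still outside the cache of $R$. This event contributes a separate unit to the right side of \eqref{eq:credit}.

(b) Let $o$ be the number of misses of $R$ in the epoch. A page that starts a chain either lies in $S\setminus C$ or causes $R$ to miss, so $x\le d+o$. We have $G\ge o$ by \eqref{eq:credit}, and $G\ge2o+d-d'$ by definition.

(c) Such pages have been evicted and have not returned. The cache always has $k$ pages, of which at most $x$ are outside $C$. So it lacks at most $x$ pages of $C$.

(d) If the epoch is unfinished, then $G\ge k$ and both bounds are trivial. Otherwise at most $\gamma r$ pages of $Y$ are available at the end of the weighted part. The first bound follows from (a), and the second from (b) and (c).
\end{proof}

Condition on $\F_t$ and on the coins used through time $t$, including $\theta$. This determines $C$, $S$, $d$, $\Delta_t$ and the weights; here we use that $R$ is online. Let $\bar G$ and $\bar x$ be the conditional expectations of $G$ and $x$. Let $b(p)$ be the conditional probability that $p$ survives, and let $a(p)=1-b(p)$. By Lemma~\ref{lemma:epoch}(a),
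\begin{equation}\label{eq:outside}
\sum_{u\notin S}a(u)\le\bar G.
\end{equation}
If $u$ survives and $v$ does not, then $y_t(v)<y_t(u)$. This event has probability at least $1-a(u)-b(v)$. Conditioning on the coins does not change $\pi_t$, so for all distinct pages $u$ and $v$,
\begin{equation}\label{eq:pair}
\pi_t(v,u)-\pi_t(u,v)\ge1-2a(u)-2b(v).
\end{equation}

The key lemma says that the distance between the two caches is paid for by credit or by excess error.

\begin{lemma}\label{lemma:rank}
In every epoch of $\lrank$ we have $d\le64\bar G+32\gamma\Delta_t$.
\end{lemma}

\begin{proof}
We may assume that $d\ge1$ and $\bar G\le d/64$. List the pages outside $S$ as $u_1,u_2,\dots$ from earliest to latest in $\prec_t$. List the pages of $S$ as $v_1,\dots,v_k$ in the opposite direction, from latest to earliest. Let $Y_r$ consist of the $\min(r,k)$ latest pages of $C$. Each of them has weight at least $1/r$.

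Among $v_1,\dots,v_r$, at most $d$ pages are outside $C$, and the others belong to $Y_{r+d}$. By Lemma~\ref{lemma:epoch}(d), for all $r\le k$,
\begin{equation}\label{eq:prefix}
\sum_{j\le r}b(v_j)\le d+\gamma(r+d)+d+\bar G\le\gamma r+3d.
\end{equation}
Apply Lemma~\ref{lemma:trim}, proved below, to the sequences $(a(u_i))_i$ and $(b(v_j))_j$. Call the resulting indices $i_0$ and $j_0$. From \eqref{eq:outside} we get $i_0\le8\bar G\le d/8$. From \eqref{eq:prefix} we get $j_0/8\le\gamma j_0+3d$, so $j_0\le25d$. Define
$$\Pi=\{(i,j): i>i_0,\ j>j_0,\ u_i\prec_t v_j\}.$$

We first show that $\Pi$ is large. Take $r=d/(4\gamma)$, an integer that is at least $128d$. Taking expectations in Lemma~\ref{lemma:epoch}(d) gives $|Y_r\setminus S|\le d/4+\bar G\le3d/8$. So at least $5d/8$ pages of $C\setminus S$ lie outside $Y_r$, and at least $d/2$ of them are pages $u_i$ with $i>i_0$. Each of these precedes at least $r$ pages of $C$, and hence at least $r-d-j_0\ge r/2$ pages $v_j$ with $j>j_0$. Therefore
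$$|\Pi|\ge\frac d2\cdot\frac r2=\frac{d^2}{16\gamma}.$$

Next, the number of pairs in $\Pi$ with first coordinate $i$ is non-increasing in $i>i_0$. Likewise, the number with second coordinate $j$ is non-increasing in $j>j_0$. Using these numbers as the multipliers in Lemma~\ref{lemma:trim},
\begin{equation}\label{eq:average}
\sum_{(i,j)\in\Pi}\big(a(u_i)+b(v_j)\big)\le\frac{|\Pi|}8+\frac{|\Pi|}8.
\end{equation}

Finally, take the segment of the ranking from $u_{i_0+1}$ to $v_{j_0+1}$, inclusive. Within it, move the pages of $S$ in front of the other pages, keeping the internal order of both groups. The result is a ranking that differs from $\prec_t$ exactly on the pairs indexed by $\Pi$. By \eqref{eq:pair} and \eqref{eq:average}, its risk is smaller by at least $|\Pi|/2$. Hence $\Delta_t\ge d^2/(32\gamma)\ge d/(32\gamma)$.
\end{proof}

\begin{theorem}\label{theorem:rankparam}
With a ranking oracle, $\lrank$ has expected cost
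$$O\big((\log\log k+\log(1/\gamma))\,(\on+\gamma\Delta/k+k)\big).$$
\end{theorem}

\begin{proof}
By Lemmas~\ref{lemma:epoch}(b) and \ref{lemma:rank}, every epoch satisfies $\bar x\le65\bar G+32\gamma\Delta_t$. Whether an epoch starts after time $t$ is determined by the information on which we conditioned. So we may sum over epochs and take expectations. By \eqref{eq:totalcredit} and \eqref{eq:totalexcess},
$$\E[X]\le130\cost_R+65k+96\gamma\Delta/k.$$
Take the infimum over $R$, and apply Lemma~\ref{lemma:chain} with $W=H(k)$.
\end{proof}

\subsection{Proof of the trimming lemma}

\begin{lemma}\label{lemma:trim}
For any reals $c_1,\dots,c_m$ there is an index $0\le i_0\le m$ such that $\sum_{i\le i_0}c_i\ge i_0/8$, and such that
$$\sum_{i>i_0}\lambda_ic_i\le\frac18\sum_{i>i_0}\lambda_i\qquad\text{whenever }\lambda_{i_0+1}\ge\dots\ge\lambda_m\ge0.$$
\end{lemma}

\begin{proof}
Choose $i_0$ to maximize $\sum_{i\le i_0}(c_i-1/8)$. Comparison with the empty sum gives the first inequality. Maximality also gives $\sum_{i_0<i\le r}(c_i-1/8)\le0$ for each $r>i_0$. Multiply this inequality by $\lambda_r-\lambda_{r+1}\ge0$, where $\lambda_{m+1}=0$, and sum over $r$.
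\end{proof}

\section{Comparison-based algorithm}\label{section:comp}

With comparisons we can find good weights of constant total. We use a version of the dominating distribution of \cite{LPR1999} in which no page has much mass, so that a few wrong comparisons cannot do much harm.

\begin{lemma}\label{lemma:game}
Let $\prec$ be a tournament on a set $C$ of $k$ pages, and let $s\le k$ be a positive integer. There is a distribution $\mu$ on $C$, with $\mu(p)\le1/s$ for all $p$, for which the set
$$D=\big\{q\in C:\ \mu(\{p:q\prec p\})<\mu(\{p:p\prec q\})\big\}$$
has fewer than $s$ pages.
\end{lemma}

\begin{proof}
Let $M_{pq}$ be $1$ if $q\prec p$, $-1$ if $p\prec q$, and $0$ if $p=q$. Consider the zero-sum game with payoff $\mu^\top M\nu$, in which both players choose distributions with all masses at most $1/s$. Since $M$ is antisymmetric, the value is $0$ by the minimax theorem. Let $\mu$ be optimal for the maximizing player. If $|D|\ge s$, then the uniform distribution on $D$ is a legal reply with negative payoff, which is impossible.
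\end{proof}

\paragraph{Algorithm description} The algorithm $\lcomp$ differs from $\lrank$ only in its weights. At the start of an epoch, let $c$ be the minimum of $k$ and the number of chains in the previous epoch, with $c=0$ in the first epoch. Put $s=\max(c,1)/(8\gamma)$, an integer that is at least $64$. If $s\le k$, obtain $\mu$ and $D$ by applying Lemma~\ref{lemma:game} to $\prec_t$ on the cache $C$. Otherwise set $\mu=0$ and $D=C$. Page $p$ receives weight $\mu(p)+\mathbf{1}[p\in D]/s$.

\paragraph{Algorithm analysis} The total weight lies in $[1,2]$ if $s\le k$, and equals $k/s\in[8\gamma,1]$ otherwise. So Lemma~\ref{lemma:chain} applies with $W=2$. We keep the notation of Section~\ref{section:rank}, and write $G^-$ for the credit of the previous epoch, or $0$ if there is none. The next lemma shows that the number of chains doubles in expectation from one epoch to the next, unless it can be paid for.

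\begin{lemma}\label{lemma:comp}
In every epoch of $\lcomp$ we have $c\le\bar x/2+2G^-+64\bar G+256\gamma\Delta_t$.
\end{lemma}

\begin{proof}
We may assume $c\ge1$. Lemma~\ref{lemma:epoch}(b), applied to the previous epoch, gives $c\le d+G^-$. If $d<c/2$, this implies $c\le2G^-$. So we may also assume that $d\ge c/2$, $\bar x\le2c$ and $\bar G\le c/64$.

Let $Q=C\setminus(S\cup D)$. By Lemma~\ref{lemma:epoch}(d), $|D\setminus S|\le\gamma s+\bar G\le c/4$, and so $|Q|\ge c/4$. In particular $D\ne C$, so $s\le k$. We record three estimates.

First, every $q\in Q$ lies outside $D$, so $\mu(\{p:q\prec_tp\})\ge(1-1/s)/2\ge3/8$. Second, \eqref{eq:outside} gives $\sum_{q\in Q}a(q)\le c/64\le|Q|/16$. Third, consider the $\mu$-mass of the surviving pages. If the epoch is unfinished, this mass is at most $1\le G/s$. Otherwise it is at most $\gamma+x/s$, by Lemma~\ref{lemma:epoch}(c). Hence
$$\sum_{p\in C}\mu(p)b(p)\le\gamma+\frac{\bar x+\bar G}s\le25\gamma\le\frac1{16}.$$

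In a tournament, pairs can be reversed independently. So $\Delta_t$ is the sum of $\max(0,\pi_t(p,q)-\pi_t(q,p))$ over all pairs $q\prec_tp$. Using $0\le s\mu(p)\le1$ and \eqref{eq:pair},
\begin{align*}
\Delta_t&\ge\sum_{q\in Q}\ \sum_{p\in C:\,q\prec_tp}s\mu(p)\big(1-2a(q)-2b(p)\big)\\
&\ge s|Q|\left(\frac38-\frac18-\frac18\right)\ge\frac{c^2}{256\gamma}\ge\frac c{256\gamma}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{theorem:compparam}
With a comparison oracle, $\lcomp$ has expected cost
$$O\big(\log(1/\gamma)\,(\on+\gamma\Delta/k+k)\big).$$
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:epoch}(b), every epoch has $x\le\min(k,x)+G$. Except in the last epoch, $\min(k,x)$ is the next epoch's value of $c$. Thus $X\le k+\sum_{\text{epochs}}(c+G)$. Lemma~\ref{lemma:comp}, with \eqref{eq:totalcredit} and \eqref{eq:totalexcess}, now gives
$$\E[X]\le k+\E[X]/2+67(2\cost_R+k)+768\gamma\Delta/k.$$
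Since $\E[X]\le\E[n]<\infty$, we may rearrange. Take the infimum over $R$ and apply Lemma~\ref{lemma:chain}.
\end{proof}

It remains to choose $\gamma$ without knowing the excess error.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{theorem:rank} and \ref{theorem:comp}]
Take a copy of $\lrank$ (respectively, $\lcomp$) for each $\gamma=2^{-9-j}$ with $0\le j\le\lceil\log k\rceil$. Add the $H(k)$-competitive algorithm, and combine all of them by Theorem~\ref{theorem:combine}. The $H(k)$-competitive algorithm gives the bound $O(\log k)\cdot\on+O(k\log k)$, which suffices when $1+\epsilon>k$. Otherwise consider $j=\lceil\log(1+\epsilon)\rceil$. For this copy, $\gamma\Delta/k\le\on$ and $\log(1/\gamma)\le10+\log(1+\epsilon)$. Theorem~\ref{theorem:rankparam} (respectively, Theorem~\ref{theorem:compparam}) gives the result.
\end{proof}

\section{Lower bounds}\label{section:lbound}

Each construction uses the pages $1,\dots,k+1$, and $\F_t$ is generated by the requests alone. We call the one page outside the cache the \emph{hole}. An algorithm misses in an interval whenever its hole at the start of the interval is requested during it.

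The input has $P$ phases. It depends on a \emph{secret}, which consists of one permutation for each phase. Each fixed secret defines an instance, so the oracle and the best policy may depend on it. In each case we show that $\on\le\beta P+1$ for every secret, and that every algorithm has expected cost at least $\alpha P$ when the secret is uniformly random. Some secret then forces cost at least $\alpha P$. Letting $P$ grow shows that the competitive ratio is at least $\alpha/\beta$. The additive $1$ lets us assume that the policy starts with the hole of its choice.

\subsection{Optimal rankings}

Let $L$ be the largest integer with $(16L)^{2L}\le k+1$, and assume that $k$ is large enough for $L\ge1$. Put $K=16L$ and $\delta=1/(2L)$.

For $1\le i\le L$, \emph{class} $i$ consists of disjoint sets of pages $B_{i,0},\dots,B_{i,L}$, where
$$|B_{i,0}|=1\qquad\text{and}\qquad|B_{i,r}|=K^{L-i+r}\quad\text{for }r\ge1.$$
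The classes are disjoint, and their pages are numbered so that the sets $B_{i,r}$ appear in lexicographic order of $(i,r)$. Together they contain at most $4K^{2L-1}$ pages. We use two disjoint copies of this structure, one for odd phases and one for even phases. Outside both copies we reserve page $1$ and $2^L+1$ further \emph{signal} pages: one for each set $J\subseteq\{1,\dots,L\}$, and one for aborting. In all we need at most $K^{2L}\le k+1$ pages.

The secret of a phase is an order of the $L$ classes. The phase runs through stages $r=1,\dots,L$, unless it is aborted. In stage $r$, the last $L-r+1$ classes in the secret order are \emph{live}. Each live class $i$ has a \emph{core}, which is $B_{i,0}$ in the first stage, and a \emph{buffer} $B_{i,r}$. The pages in these cores and buffers are the \emph{live pages}.

A stage is a sequence of rounds. Each round is, independently with probability $2/3$, an \emph{ordinary round}, which requests all pages that are not live in increasing order. Otherwise it is the \emph{closing round} of the stage, and takes one of two forms.
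\begin{itemize}
\item With probability $\delta$, it requests the abort signal and then all live pages in increasing order. The phase ends.
\item Otherwise, it draws a uniformly random $J\subseteq\{1,\dots,L\}$ and requests the signal for $J$. Next it requests, in increasing order, the pages in the buffers of the live classes $i\in J$. Finally it requests, in increasing order, the remaining live pages of the live class that is first in the secret order. Every other live class $i\notin J$ adds its buffer to its core, and the stage ends.
\end{itemize}

The first request of a round reveals its type and the set $J$, if any. Given the secret and the past, it therefore determines the whole round. No round requests a page that is live in the following round.

\begin{lemma}\label{lemma:kemeny}
Fix the secret and the history up to the start of a round. Among all rankings of the pages that are live in this round, the increasing order uniquely minimizes the expected number of inversions.
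\end{lemma}

\begin{proof}
Let $r$ be the current stage. For live pages $p<q$, define the \emph{margin} of $(p,q)$ to be the probability that $p$ arrives first minus the probability that $q$ arrives first. The risk of a ranking exceeds that of the increasing order by the sum of the margins of the pairs it reverses. Call $(p,q)$ \emph{exposed} if $p$ is in a core and $q$ is in another class, and \emph{safe} otherwise.

We claim that safe pairs have margin at least $\delta$. If the stage is aborted, then $p$ arrives first. So it suffices to show that $p$ arrives first with probability at least $1/2$ when the stage is not aborted. Let $i$ be the class of $p$. If $p$ is in the buffer, then it arrives first whenever $i\in J$. If $p$ is in the core, then $q$ also belongs to class $i$. Whenever $i\notin J$, the two pages are next requested in the same round, now or later, and in increasing order. This proves the claim.

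Exposed pairs have margin at least $-1$. Suppose that a ranking reverses an exposed pair $(p,q)$, with $p$ in class $i$. Each $w\in B_{i,r}$ satisfies $p<w<q$. By transitivity, the ranking also reverses one of the safe pairs $(p,w)$ and $(w,q)$. For each $w$, charge $1/|B_{i,r}|$ to such a reversed pair. In this way $(p,q)$ distributes a total charge of $1$.

The core of class $i$ has at most $2|B_{i,r}|/K$ pages. The classes above $i$ have at most $\sum_{j>i}2K^{L-j+r}\le4|B_{i,r}|/K$ live pages. The smaller page of a safe pair determines $i$, and also determines which of the two forms the pair can take. So every safe pair is charged at most $4/K=\delta/2$. A ranking that reverses $m$ safe pairs therefore reverses at most $\delta m/2$ exposed pairs, and increases the risk by at least $\delta m/2$. If $m=0$, it reverses nothing.
\end{proof}

We now define the oracle. At time $t$, let $V$ be the set of pages that will be live in the next round, or the empty set if there is no next round. The oracle lists three blocks:
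\begin{enumerate}
\item the pages still to be requested in the current round, in their true order;
\item the other pages outside $V$, in increasing order;
\item the pages of $V$, in increasing order.
\end{enumerate}

\begin{claim}\label{claim:zero}
For every secret, this oracle has $\Delta=0$.
\end{claim}

\begin{proof}
In the last round of the input there are no inversions. In any other round, the next round is ordinary with probability $2/3$. In that event, every pair not contained in $V$ arrives in the predicted order. So each such pair is individually oriented optimally. No page of $V$ is requested in the rest of the current round, which is already determined. By Lemma~\ref{lemma:kemeny}, the total risk of the pairs within $V$ is also the smallest that any ranking can achieve.
\end{proof}

\begin{theorem}\label{theorem:loglog}
On instances with a ranking oracle and $\Delta=0$, every randomized algorithm has competitive ratio at least $H(L)/3=\Omega(\log\log k)$.
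\end{theorem}

\begin{proof}
If class $i$ is last in the secret order of a phase, then within that phase the page in $B_{i,0}$ is requested only in the final round. A policy can keep this page as its hole and, when it is requested, evict the corresponding page of the next phase. Thus $\on\le P+1$.

Now draw the secret uniformly, and consider the start of a stage with $m$ live classes. The requests and predictions so far do not depend on the relative order of these classes in the secret. If the algorithm's hole is not live, it is requested in the first round with probability at least $2/3$. If it is live, then its class comes next in the secret order with probability $1/m$, and in that case it is requested in the closing round. So the stage costs at least $2/(3m)$ in expectation. Each of the $L$ stages is reached with probability at least $1-L\delta=1/2$, and hence each phase costs at least $H(L)/3$. Finally, $L=\Theta(\log k/\log\log k)$.
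\end{proof}

\subsection{Dependence on the excess error}

Here the classical construction, restricted to a subset of the pages, is enough. A similar restriction is used in \cite{Skachkov2026}.

\begin{theorem}\label{theorem:excess}
Let $1\le m\le k$. On instances with $\Delta\le m^2(m-1)\,k\cdot\on$, every randomized algorithm has competitive ratio at least $H(m)/2$. This holds both for ranking oracles and for comparison oracles.
\end{theorem}

\begin{proof}
Call the pages $1,\dots,m$ \emph{candidates}. The secret of a phase is an order of the candidates, and the phase has $m$ rounds. Round $i$ requests all non-candidates in increasing order, followed by the first $i$ candidates of the secret order. The oracle lists the rest of the current round in its true order, then the other non-candidates in increasing order, and then the other candidates in increasing order.

Only pairs of candidates can be inverted, and there are at most $Pm(k+1)$ requests. So under either definition, $\Delta\le Pm(k+1)\binom m2\le Pkm^2(m-1)$. Round $m$ requests all $k+1$ pages, so $\on\ge P$, and the instance satisfies the stated condition. Also $\on\le2P+1$. Indeed, a policy can keep the last candidate as its hole, evict a non-candidate when it is requested, and evict the next phase's last candidate upon the following miss.

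For a uniformly random secret, the new candidate in round $i$ is uniform among the $m-i+1$ remaining ones, given all earlier requests and predictions. So the algorithm misses in that round with probability at least $1/(m-i+1)$, and each phase costs at least $H(m)$.
\end{proof}

Taking $m=\min(k,\max(1,\lfloor\epsilon^{1/3}\rfloor))$ gives a lower bound of $\Omega(\min(1+\log(1+\epsilon),\log k))$. This completes the proof of Theorem~\ref{theorem:comp}. For rankings, Theorem~\ref{theorem:loglog} also applies for every $\epsilon\ge0$ once $k$ exceeds an absolute constant. The larger of the two bounds is at least their average, which completes the proof of Theorem~\ref{theorem:rank}.

\subsection{Arrival times}

Fix a large integer $M$. We define distributions $\nu_1,\dots,\nu_k$ on the integers that are at least $2$. Let $\nu_1$ be the point mass at $2$. For $m\ge2$, let $T_1<\dots<T_M$ be the partial sums of $M$ independent samples from $\nu_{m-1}$. Let $I$ be independent and uniform in $\{1,\dots,M\}$, and let $\nu_m$ be the distribution of $T_I$.

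The secret of a phase is an order of all the pages. A phase has an \emph{anchor} page, which is page $1$ in the first phase, and the other $k$ pages begin the phase \emph{live}. Each round has exactly $k+1$ requests. At position $p$, it requests the anchor if $p$ is live, and $p$ otherwise. A page that is \emph{retired} in some round is not live from that round until the end of the phase.

There is one exception. The round that retires the last live page $q$ requests the anchor at all positions before $q$, and requests $q$ at all other positions. It ends the phase, and $q$ becomes the next anchor. In every case, a live page $p$ next arrives at position $p$ of the round that retires it.

A phase is divided into stages, and we count rounds from the start of the stage. The \emph{designated page} of a stage is the live page that is first in the secret order. If it is the only live page, then it is retired in round $2$. If there are $m\ge2$ live pages, draw fresh $T_1,\dots,T_M$ and $I$ as in the definition of $\nu_m$, and retire the designated page in round $T_I$. In both cases the stage ends with the round that retires its designated page. For $m\ge2$, the other live pages are treated as follows.
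\begin{itemize}
\item If $I<M$, they remain live, and a stage with $m-1$ live pages follows.
\item If $I=M$, they are all retired earlier, in round $T_1$. The phase then ends with this stage, and we call it \emph{aborted}.
\end{itemize}

\begin{claim}\label{claim:marginal}
At the start of a stage with $m$ live pages, the number of the round that retires any given live page has distribution $\nu_m$, whatever the secret and the past.
\end{claim}

\begin{proof}
This is immediate for the designated page, and hence for $m=1$. For any other live page we use induction. Given $I=i<M$, its round is $T_i$ plus an independent sample from $\nu_{m-1}$, which is distributed as $T_{i+1}$. Given $I=M$, its round is $T_1$. The resulting mixture is $\nu_m$.
\end{proof}

\begin{claim}\label{claim:noleak}
Fix $z_1,\dots,z_t$ and the designated pages of the stages containing these requests. For every page $p$, the distribution of $y_t(p)$ given $z_1,\dots,z_t$ is the same under all secrets consistent with these data.
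\end{claim}

\begin{proof}
A stage ends with the round that first requests its designated page, so the data determine which stage contains time $t$. Let $\omega$ consist of the random draws of this stage and all earlier ones. The requests through the end of the stage are a function of $\omega$ and the designated pages. So the distribution of $\omega$ given $z_1,\dots,z_t$ is the same under all the secrets in question, and it suffices to prove the claim conditioned on $\omega$.

If $p$ is requested again in this stage, or the input ends with this stage, then $y_t(p)$ is determined. Otherwise, if $p$ is not live at the start of the next stage, then it is requested in that stage's first round. No page is retired in a first round, so again $y_t(p)$ is determined. If $p$ is live at the start of the next stage, then Claim~\ref{claim:marginal} gives the distribution of its round, and its position in that round is $p$.
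\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:times}]
The ratio $H(k)$ is achievable without predictions, because $\E[\opt]\le\on$. For the lower bound, note that a phase is aborted with probability at most $k/M$.

Consider the policy whose hole is the live page that is last in the secret order. If that page is requested because of an abort, the policy evicts the designated page. When its hole is requested in the final round of a phase, it evicts the page that will be last among the live pages of the next phase. It misses once in a phase, or twice if the phase is aborted. So $\on\le(1+k/M)P+1$.

Now draw the secret uniformly. Consider the start of a stage with $m$ live pages, and condition on all earlier requests and designated pages. By Claim~\ref{claim:noleak}, these determine all predictions made so far. The new designated page is therefore uniform among the live pages and independent of the algorithm's hole. The stage requests this page and every page that is not live, so the algorithm misses with probability at least $1/m$. Each of the stages $m=k,\dots,1$ is reached with probability at least $1-k/M$. The competitive ratio is therefore at least
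$$\frac{1-k/M}{1+k/M}\,H(k),$$
which tends to $H(k)$ as $M$ grows.
\end{proof}

\end{document}
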